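# Learning with Fewer Observations than One Episode Has Steps: The Price of the Horizon in Action-Contingent Noiselessly Observable MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

In an Action-Contingent Noiselessly Observable MDP (ACNO-MDP), an agent sees the state only when it pays for an observation. Existing learning guarantees for this model count episodes, and the resulting bounds on paid observations are at least linear in the horizon $H$. We determine how many observations learning requires. Suppose that every state can be sampled at the start of an episode or after a short warm-up. For every integer $m$, we give a Probably Approximately Correct (PAC) algorithm that uses $(SA\log H)^{O(2^m)}H^{1/m}$ episodes and observations in total, at fixed accuracy, price and coverage. For long horizons, its entire training run buys fewer observations than one fully observed episode. We also prove a matching lower bound. When the numbers of states and actions are polylogarithmic in $H$, the minimax cost of learning is
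$$H^{(1+o(1))/\log_2\log H},$$
including the leading constant in the exponent. The cost is therefore smaller than every power of $H$ and larger than every power of $\log H$. Without the sampling condition it is $\tilde\Theta(H)$. A subpolynomial bound also holds in any tabular POMDP whose state can be bought and sampled in the same way.

## 1 Introduction

Nam, Fleming and Brunskill [1] introduced ACNO-MDPs to model reinforcement learning (RL) when exact measurements are available at a price. Their *Observe-then-Plan* algorithm buys every state while it explores, and then plans a policy that observes sparingly. They point out that its PAC guarantee does not account for the cost of exploration. That cost matters most when decisions are frequent and measurements are rare, which is the situation the model is meant to describe.

**Long horizons in healthcare.** An infusion rate can be changed every minute, while a laboratory test is ordered a few times per day. Refining the decision grid increases $H$ and leaves the price of a test unchanged. A learner that tests at every step soon becomes unaffordable.

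**Long horizons on personal devices.** A controller may act thousands of times between activations of an expensive sensor. The energy spent on learning depends on the number of activations, which an episode count does not reveal.

One might expect about $H$ observations to be necessary. An event with probability $1/H$ per step can decide the outcome of an episode, and detecting it takes about $H$ one-step samples. A learner could instead let the effect accumulate over many unobserved steps and measure once. However, there are $A^H$ action sequences, and different sequences amplify different model errors. We show that a very small number of well-chosen sequences controls all of them, and we determine that number.

**Our contributions.**

- We give *Double-then-Plan*, which buys at most two observations per episode. Under a state coverage condition, it learns the outcome distribution of every action sequence of length at most $H$, and hence a near-optimal policy. For each fixed $m$ its total cost is $H^{1/m}$ times a polynomial in $\log H$ and the other parameters (Theorem 1).
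- We prove a lower bound that matches this tradeoff, which identifies the minimax exponent of $H$ up to a factor $1+o(1)$ (Theorem 2 and Corollary 1).
- We show that coverage cannot be dropped: without it, the minimax cost is linear in $H$ up to logarithms (Theorem 3).
- We extend the subpolynomial bound to POMDPs that emit arbitrary free signals between paid observations (Theorem 4).

## 2 Related work

Algorithms and planning results for costly observations appear in [2, 3, 4]. The closest learning guarantee is that of Nam et al. [1]. Ryabchenko and Mou [5] prove regret bounds for linear MDPs with action-triggered observations, and Gao et al. [6] prove polynomial sample complexity when measuring also affects the dynamics. Related guarantees hold for revealing POMDPs [7, 8] and for POMDPs whose states are shown in hindsight [9]. All of these bounds are polynomial in the horizon. Measurements have also been counted in continuous-time RL, under function approximation assumptions [15].

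Jiang and Agarwal [11] asked whether long horizons make RL harder once returns are normalized. For stationary MDPs, the number of episodes can be logarithmic in $H$ [12] or independent of it [13]; see [14] for the remaining logarithmic factors. These algorithms see $H$ states in every episode. We answer the corresponding question when each of those states must be paid for. To our knowledge, neither an upper bound sublinear in $H$ nor a matching lower bound was known.

Several ingredients come from earlier work. Experiments of doubling length are used in robust phase estimation and gate set tomography [16, 17]. Barycentric spanners are due to Awerbuch and Kleinberg [18]. Extrapolation from a small design under approximate linearity is studied in [19], and spanners are used to learn hidden Markov models in [20]. Our hard instances build on combination locks [21], with nested time scales like those of the East model [22]. The upper bound in Theorem 3 is an explore-or-exploit argument in the style of [23]. The main new steps are the dimension bound in Lemma 2 and the construction behind Theorem 2.

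## 3 Problem setting

**ACNO-MDPs.** There are $S$ states, $A$ control actions, a horizon $H\ge16$, a known initial distribution $b_0$, and a known price $c\in(0,1]$. Action $a$ has an unknown, stationary transition matrix $P_a$. Taking $a$ in state $s$ gives a reward in $[0,1]$ with unknown mean $r(s,a)$.

At each step the agent may buy the current state, and then it chooses an action. A policy acts on the states bought so far. Rewards are reported for free after the episode. The value of a policy is
$$V^\pi=\mathbb E^\pi\Big[\frac1H\sum_{h=1}^H r(s_h,a_h)-c\cdot\#\{\text{purchases}\}\Big],\qquad V^*=\max_\pi V^\pi .$$
This is the undiscounted model of [1] with a constant price, except that the first state may also be bought. Price and accuracy are measured as fractions of the largest possible total reward, so they keep their meaning as $H$ grows.

A *word* is a sequence $w=a_1\cdots a_j$ of actions, and $P_w=P_{a_1}\cdots P_{a_j}$.

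**Observation complexity.** A learner is $(\epsilon,\delta)$-PAC if it returns $\hat\pi$ with $V^{\hat\pi}\ge V^*-\epsilon$ with probability at least $1-\delta$. It has *observation complexity* $N$ if its number of episodes plus its number of purchases never exceeds $N$. An episode forgoes at most one unit of reward and a purchase costs at most one unit, so $N$ bounds the total cost of exploration.

Episodes are counted because they give free reward feedback. If rewards are reported only at observed steps, an episode without a purchase is useless. All our results then hold for the number of purchases alone, up to a factor of two.

**Assumption 1 (coverage).** The learner knows a possibly random *warm-up* word of length at most $H/2$ after which every state has probability at least $\rho$.

The warm-up is empty if $b_0\ge\rho$ everywhere. A similar reachability condition is used in [10]. A simulator that can start in any state also suffices, and removes the factor $1/\rho$ below.

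## 4 Algorithms

A *probe* of $(s,w)$ produces one sample from $P_w(s,\cdot)$. The learner plays the warm-up and buys the state. If the state is $s$, it plays $w$ without observing and buys the resulting state. Otherwise it tries again in a new episode.

Add a blank letter $\square$ with $P_\square=I$, which is skipped when a word is played. A *table of level $\ell$* assigns a real $S\times S$ matrix $X(w)$ to every word $w$ of length $2^\ell$ over the enlarged alphabet. For $x=(w,s,s')$, write $X[x]$ for the corresponding entry. A table is *stochastic* if all its matrices are stochastic, and *balanced* if all its rows sum to zero.

Two tables of level $\ell$ have a product of level $\ell+1$, defined by
$$(X\circ Y)(uv)=X(u)Y(v).$$
The true tables $T_\ell(w)=P_w$ satisfy $T_{\ell+1}=T_\ell\circ T_\ell$.

### 4.1 *Double-then-Plan*

The algorithm builds stochastic estimates $F_\ell$ of $T_\ell$, one level at a time. Squaring the previous estimate gives a rough guess $G_\ell$, which probes then correct. Few probes are needed because $T_\ell-G_\ell$ is very close to a known subspace of small dimension. For $1\le j\le m$, these subspaces are
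$$\begin{aligned}
U_\ell^j&=\{F_{\ell-1}\circ X+X\circ F_{\ell-1}:X\in V_{\ell-1}^j\}+\operatorname{span}\{X\circ Y:X,Y\in V_{\ell-1}^{j-1}\},\\
V_\ell^j&=U_\ell^j+\operatorname{span}\{G_\ell-F_\ell\}.
\end{aligned}\tag{1}$$
Here $V_\ell^0=\{0\}$, and $U_0^j$ is the space of all balanced tables of level $0$. The parameters $n,M,B,\theta,\tau$ are set in Appendix A.1.

---
**Algorithm 1** Double-then-Plan

1. Probe every $(s,a)$ $M$ times. Let $G_0$ hold the empirical transition matrices, with $G_0(\square)=I$, and let $\hat r$ be the empirical mean rewards.
2. **For** $\ell=0,\dots,n$:
   - if $\ell\ge1$, set $G_\ell=F_{\ell-1}\circ F_{\ell-1}$ and form the spaces $U_\ell^j$;
   - set $F_\ell=\text{Refine}(G_\ell,U_\ell^m)$ and form the spaces $V_\ell^j$.
3. Choose transition matrices $\hat P_a$ whose level-$n$ table is within Hellinger distance $\theta$ of $F_n$ in every row.
4. Return the best deterministic policy for $(\hat P,\hat r)$ that makes at most $B$ purchases.

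---

### 4.2 Refining a table

The refinement step estimates a few entries and extrapolates to the others. It then rounds each estimate down to a lower confidence bound. This prevents the algorithm from inventing rare transitions, which later levels would amplify.

---
**Algorithm 2** Refine$(G,U)$

1. Set $\omega(x)=\sqrt{G[x]}+2\theta$.
2. Choose entries $x_1,\dots,x_{\dim U}$ and coefficients $\alpha_i(x)\in[-1,1]$ such that
$$\frac{X[x]}{\omega(x)}=\sum_i\alpha_i(x)\frac{X[x_i]}{\omega(x_i)}\quad\text{for all }X\in U\text{ and all }x.\tag{2}$$
3. Estimate the true entry at each $x_i$ by its frequency $\hat p_i$ in $M$ fresh probes.
4. Set $\tilde p(x)=G[x]+\omega(x)\sum_i\alpha_i(x)\,(\hat p_i-G[x_i])/\omega(x_i)$.
5. Return the table $\max\{0,\tilde p-\tau\omega\}$, with each row rescaled to sum to one.

---

## 5 Analysis

Table 1 compares the dependence on $H$ when $S$ and $A$ are polylogarithmic in $H$ and $c,\epsilon,\delta$ are fixed. The first row takes the bound of [1] with per-step rewards of order $1/H$ and multiplies it by $H$ purchases per episode.

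Table 1: Observation complexity comparisons

| Method | Setting | Coverage | Dependence on $H$ |
|---|---|---|---|
| *Observe-then-Plan* [1] | ACNO-MDP | no | $\tilde O(H^3)$ |
| Horizon-free RL [12, 13] | MDP | no | $\tilde O(H)$ |
| Theorem 3 (minimax) | ACNO-MDP | no | $\tilde\Theta(H)$ |
| Corollary 1 (minimax) | ACNO-MDP | yes | $H^{(1+o(1))/\log_2\log H}$ |

**Theorem 1.** *Suppose Assumption 1 holds, and let $\epsilon,\delta\in(0,1)$. For every integer $m\ge1$,* Double-then-Plan *is $(\epsilon,\delta)$-PAC with observation complexity*
$$O\!\left(\frac{\ln(2/\delta)}{\rho}\,\big(S^2(A+1)+2\log_2H\big)^{6\cdot2^m}\left[H^{1/m}+\frac{\ln^3(4/\epsilon)}{c\,\epsilon^2}\right]\right),$$
*where the implied constant is absolute.*

*Proof sketch.* (Full proofs are in Appendix A.) If $E=T_\ell-F_\ell$, the error after squaring is $F_\ell\circ E+E\circ F_\ell+E\circ E$. The linear part adds no dimensions, and in a $\chi^2$ norm it grows by a factor of about $\sqrt2$ per level. The quadratic part squares the dimension. However, probing keeps $E$ below $\theta$, so approximating $E\circ E$ only requires an approximation of $E$ that is about $1/\theta$ times coarser. After $m$ squarings of the dimension, the unexplained error is about $\sqrt H\,\theta^{m+1}$. This is negligible compared with $\theta$ once $\theta^{-2}$ is somewhat larger than $H^{1/m}$.

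**Theorem 2.** *Let $m\ge5$, $k=2^m$, $A\ge32$ and $H\ge2^{m+1}(8m+8)^k$. Let $R$ be the largest even integer with $R^{m+1}(8m+8)^k\le H$. Any learner that is $(1/8,1/2)$-PAC on all ACNO-MDPs with $k+1$ states, $A$ actions and uniform $b_0$ has observation complexity*
$$N\ge\frac1{64}\min\left\{\frac{R}{m(4+\ln R)},\ \Big(\frac A{16}\Big)^{2^m}\right\}-\lceil1/c\rceil .$$

*Proof sketch.* Consider a lock that opens with probability about $1/R$ when the right key is used. Two such locks in series have a key twice as long and open with probability about $1/R^2$. Allowing $R$ attempts restores probability $1/R$, and random resets prevent further amplification. Repeating this $m$ times gives a key of length $2^m$ that works in about $R^{m+1}$ steps. A single observation shows partial progress with probability only about $1/R$.

Let $N^*(W,H)$ be the least observation complexity of a learner that is $(\epsilon,\delta)$-PAC on all ACNO-MDPs with at most $W$ states, at most $W$ actions and uniform $b_0$.

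**Corollary 1.** *Fix $c\in(0,1]$, $\epsilon\in(0,1/8]$ and $\delta\in(0,1/2]$. If $H\to\infty$ and $\log_2H\le W\le H^{o(1)}$, then*
$$\frac{\log N^*(W,H)}{\log H}=\frac{1+o(1)}{\log_2(\log H/\log W)} .$$
*In particular, $N^*=H^{(1+o(1))/\log_2\log H}$ when $W$ is polylogarithmic in $H$.*

**Theorem 3.** *Without Assumption 1, some $(\epsilon,\delta)$-PAC learner has observation complexity $\tilde O(HS^2A/\epsilon^3)$. Conversely, for $S=\lceil\log_2H\rceil$, $A\ge5$ and a fixed initial state, every $(1/8,1/2)$-PAC learner has $N\ge H/(128S^2)-\lceil1/c\rceil$.*

Finally, suppose each transition also emits one of $Y$ free signals, according to an unknown stationary kernel $P(o,s'\mid s,a)$. Policies, including the optimal one, may react to these signals. This is an arbitrary tabular POMDP with a paid state test.

**Theorem 4.** *In this model, under Assumption 1, for every $m\ge1$ some $(\epsilon,\delta)$-PAC learner has observation complexity*
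$$\rho^{-1}\ln(2/\delta)\,(SAY\log_2 H)^{O(2^m)}\left[H^{2/m}+\frac{\ln^4(4/\epsilon)}{c^2\epsilon^2}\right].$$

## 6 Conclusion

When observations must be bought, the horizon has a price that episode counts do not show. That price is linear in $H$ if some states can be seen only by catching a rare, brief visit. If all states can be sampled, it falls to the subpolynomial rate of Corollary 1. In that case, observing every step during exploration is wasteful by a factor of $H^{1-o(1)}$.

These results are statistical. The algorithm manipulates exponentially large tables and plans exactly, and its constants are far from practical. It remains open to find an efficient version given a planning oracle, the exact rate when $S$ and $A$ are constants, and the leading constant in the presence of free signals.

# Appendix A. Proofs

## A.1 Proof of Theorem 1

Set
$$n=\lfloor\log_2(H/4)\rfloor,\qquad K=S^2(A+1)+2n,\qquad D=K^{2^m-1},$$
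$$t=\lceil\log_2(2/\epsilon)\rceil,\qquad B=t\lceil2/c\rceil,\qquad
\theta=\min\left\{\frac{H^{-1/(2m)}}{576\,nSD},\ \frac{\epsilon}{260\,t\sqrt{B+1}}\right\},$$
$$\tau=\frac\theta{64S},\qquad\gamma=\frac\tau{3D},\qquad L=\ln\frac{4(n+3)D}\delta,\qquad M=\lceil8L/\gamma^2\rceil,\qquad N_0=(n+2)DM.$$
Since $H/8<2^n\le H/4$, every probe fits in an episode. The algorithm stops and returns an arbitrary policy if a step is undefined or if it needs more than $\lceil2N_0/\rho\rceil$ episodes.

The Hellinger distance is $d_{\rm H}(p,q)=\|\sqrt p-\sqrt q\|_2$. It satisfies $\mathrm{TV}(p,q)\le d_{\rm H}(p,q)$ and $d_{\rm H}^2(p,q)\le\sum(p-q)^2/p$.

**Definition 1.** For a table $X$ of level $\ell$, let
$$\|X\|^2=\max_{w,s}\sum_{s'}\frac{X[w,s,s']^2}{T_\ell[w,s,s']},$$
where $0/0=0$ and $y/0=\infty$ for $y>0$.

This is a norm on the subspace of tables that vanish wherever $T_\ell$ does. It depends on the true model and is used only in the analysis. Distances to subspaces refer to this norm, and are attained when finite.

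*Proof of Theorem 1.* By Lemma 2(a), each call to Refine estimates at most $D$ entries. Step 1 estimates at most $D$ entries and at most $D$ rewards. Every estimate averages $M$ independent samples, conditionally on the data gathered before they are drawn. There are two failure events.

The first is that some reward estimate has error above $\gamma$, or that some estimate $\hat p$ of an entry $p$ violates
$$|\hat p-p|\le\gamma\sqrt p/2+\gamma^2/8.\tag{3}$$
By the Hoeffding and Bernstein inequalities, this has probability at most $2(n+3)De^{-L}=\delta/2$.

The second is that the algorithm runs out of episodes. It needs at most $N_0$ probes, and each episode completes a probe with conditional probability at least $\rho$. By the Chernoff bound, this event has probability at most $e^{-N_0/4}\le\delta/2$.

Assume that neither event occurs. We prove by induction that $\|T_\ell-F_\ell\|\le\theta$, by checking the two hypotheses of Lemma 3.

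At level $0$, we have $T_0-G_0\in U_0^m$. Moreover, (3) gives $|\sqrt{\hat p}-\sqrt p|\le\gamma\le2\theta$. To see this, use the bound $|\hat p-p|/\sqrt p$ when $\sqrt p\ge\gamma/4$, and the bound $\sqrt{|\hat p-p|}$ otherwise.

At level $\ell\ge1$, put $T=T_{\ell-1}$ and $E=T-F_{\ell-1}$. Lemma 1 gives
$$\|T_\ell-G_\ell\|=\|T\circ E+E\circ T-E\circ E\|\le\sqrt2\,\theta+\theta^2\le2\theta .$$
Hence $|\sqrt{T_\ell}-\sqrt{G_\ell}|\le2\theta$ entrywise. Also $(\sqrt2+2\theta)^n\le2^{n/2}e^{\sqrt2n\theta}\le\sqrt H$, so Lemma 2(b) gives
$$\operatorname{dist}(T_\ell-G_\ell,U_\ell^m)\le\theta\sqrt H\,(3n\theta)^m\le\frac\theta{192SD}=\gamma .$$
Lemma 3 completes the induction.

The true model is therefore a valid choice in step 3. Any valid choice satisfies $d_{\rm H}(P_w(s,\cdot),\hat P_w(s,\cdot))\le2\theta$ for all $|w|\le2^n$, since shorter words can be padded with blanks.

A word of length at most $H$ splits into at most eight such pieces. Replace $P$ by $\hat P$ one piece at a time. The triangle inequality, data processing and convexity of $d_{\rm H}^2$ give
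$$d_{\rm H}(\mu P_w,\mu\hat P_w)\le16\theta\quad\text{for every distribution }\mu\text{ and every }|w|\le H.\tag{4}$$
By Lemma 4(b), every deterministic policy with at most $B$ purchases is evaluated to within $65t\theta\sqrt{B+1}\le\epsilon/4$. By Lemma 4(a), one of these policies is $\epsilon/2$-optimal. The output is thus $\epsilon$-optimal.

Each episode has at most two purchases, so $N\le3\lceil2N_0/\rho\rceil$. Finally,
$$N_0=O\big(nS^2D^3L/\theta^2\big)=O\Big(n^3S^4D^5L\,\big[H^{1/m}+t^3/(c\epsilon^2)\big]\Big).$$
The stated bound follows from $n^3S^4\le K^5$, $L=O(KD\ln(2/\delta))$ and $KD=K^{2^m}$. $\square$

We begin with the behavior of the norm under products. The factor $\sqrt2$, in place of $2$, gives the sharp constant in Corollary 1.

**Lemma 1.** *For tables $X,X'$ of level $\ell$ and finite norm, $\|X\circ X'\|\le\|X\|\,\|X'\|$. If $X$ is balanced, then $\|T_\ell\circ X+X\circ T_\ell\|\le\sqrt2\,\|X\|$.*

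*Proof.* Fix a state $s$ and a word $uv$. Draw $s_1\sim P_u(s,\cdot)$ and $s_2\sim P_v(s_1,\cdot)$, and put
$$\xi=\frac{X[u,s,s_1]}{P_u(s,s_1)},\qquad\zeta=\frac{X'[v,s_1,s_2]}{P_v(s_1,s_2)}.$$
The product table vanishes wherever $P_{uv}$ does, and
$$\frac{(X\circ X')[uv,s,s_2]}{P_{uv}(s,s_2)}=\mathbb E[\xi\zeta\mid s_2].$$
By Jensen's inequality, the sum in Definition 1 for this row is at most $\mathbb E[\xi^2\,\mathbb E[\zeta^2\mid s_1]]\le\|X\|^2\|X'\|^2$.

For the second claim, take $X'=X$. The corresponding ratio is $\mathbb E[\xi+\zeta\mid s_2]$. Since $X$ is balanced, $\mathbb E[\zeta\mid s_1]=0$. Therefore $\mathbb E(\xi+\zeta)^2=\mathbb E\xi^2+\mathbb E\zeta^2\le2\|X\|^2$. $\square$

Next we show that each squaring of the dimension reduces the approximation error by a factor of about $\theta$.

**Lemma 2.** *For $1\le j\le m$ and $\ell\le n$:*

*(a) $\dim U_\ell^j\le K^{2^j-1}$.*

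*(b) If $\ell\ge1$ and $\|T_i-F_i\|\le\theta$ for all $i<\ell$, then*
$$\operatorname{dist}(T_\ell-G_\ell,U_\ell^j)\le\theta\,(\sqrt2+2\theta)^\ell\,(3\ell\theta)^j.$$

*Proof.* (a) The first summand in (1) is a linear image of $V_{\ell-1}^j$. Hence
$$\dim V_\ell^j\le\dim V_{\ell-1}^j+(\dim V_{\ell-1}^{j-1})^2+1.$$
Let $D_j$ be the largest dimension of a space with superscript $j$. Then $D_0=0$ and
$$D_j\le S^2(A+1)+n+nD_{j-1}^2\le K\max\{1,D_{j-1}\}^2.$$
Induction gives $D_j\le K^{2^j-1}$.

(b) All the spaces in (1) consist of balanced tables, because every $F_i$ and $G_i$ is stochastic. Put $\lambda=\sqrt2+2\theta$ and $e_i^j=\operatorname{dist}(T_i-F_i,V_i^j)$. For $i<\ell$ we have $e_i^j\le\theta$, since each space contains $0$.

Fix $i<\ell$ and $j\ge1$, and write $T=T_i$, $F=F_i$ and $E=T-F$. Decompose
$$E=X+Z=X'+Z',\qquad X\in V_i^j,\quad X'\in V_i^{j-1},\quad\|Z\|=e_i^j,\quad\|Z'\|=e_i^{j-1}.$$
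Then $Z$ is balanced and $\|X'\|\le2\theta$. We have
$$T_{i+1}-G_{i+1}=F\circ E+E\circ F+E\circ E .$$
Subtracting $F\circ X+X\circ F+X'\circ X'\in U_{i+1}^j$ leaves
$$(T\circ Z+Z\circ T)-(E\circ Z+Z\circ E)+(E\circ Z'+Z'\circ X').$$
Apply Lemma 1 to the three terms. Since $G_{i+1}-F_{i+1}\in V_{i+1}^j$, we obtain
$$e_{i+1}^j\le\operatorname{dist}(T_{i+1}-G_{i+1},U_{i+1}^j)\le\lambda e_i^j+3\theta e_i^{j-1}.\tag{5}$$

We now prove $e_i^j\le\theta\lambda^i(3i\theta)^j$ by induction on $i$, with $0^0=1$. The bound holds for $j=0$. It holds for $i=0$ because $e_0^j=0$ when $j\ge1$. If it holds at level $i$, the right side of (5) is at most
$$\theta\lambda^{i+1}(3\theta)^j(i^j+i^{j-1})\le\theta\lambda^{i+1}\big(3(i+1)\theta\big)^j.$$
The case $i=\ell-1$ of this calculation proves (b). $\square$

The next lemma turns approximate membership in a small subspace into an estimate that is accurate on all words.

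**Lemma 3.** *Let $G$ be a stochastic table of level $\ell$ with $|\sqrt{T_\ell}-\sqrt G|\le2\theta$ entrywise. Let $\dim U\le D$ and $\operatorname{dist}(T_\ell-G,U)\le\gamma$. If its estimates satisfy (3), then* Refine$(G,U)$ *returns a stochastic table $F$ with $\|T_\ell-F\|\le\theta$.*

*Proof.* The entries in (2) exist by the argument of [18]. Take a basis $X_1,\dots,X_d$ of $U$. The vectors $(X_j[x]/\omega(x))_{j\le d}$ span $\mathbb R^d$. Choose $d$ of them with the largest absolute determinant. Cramer's rule then gives coefficients in $[-1,1]$.

Write $p(x)=T_\ell[x]$. The first hypothesis gives
$$\max\{\sqrt p,\,2\theta\}\le\omega\le\sqrt p+4\theta .$$
The second gives $T_\ell-G=X+Z$ with $X\in U$ and $|Z|\le\gamma\sqrt p\le\gamma\omega$ entrywise. By (3), $|\hat p_i-p(x_i)|\le\gamma\omega(x_i)$. Applying (2) to $X$,
$$\tilde p(x)-p(x)=\omega(x)\sum_i\alpha_i(x)\frac{\hat p_i-p(x_i)+Z[x_i]}{\omega(x_i)}-Z[x].$$
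Hence $|\tilde p-p|\le(2D+1)\gamma\omega\le\tau\omega$. The deficit $\Delta=p-\max\{0,\tilde p-\tau\omega\}$ therefore satisfies
$$0\le\Delta\le\min\{p,\,2\tau\omega\}.$$

If $\sqrt p\ge4\theta$, then $\omega\le2\sqrt p$ and $\Delta^2/p\le16\tau^2$. Otherwise $\omega\le8\theta$ and $\Delta^2/p\le\Delta\le16\tau\theta$. Summing over any one row gives
$$\sum\Delta^2/p\le16S\tau\theta=\theta^2/4 .$$
By Cauchy–Schwarz, the total deficit $\bar\Delta$ of the row is at most $\theta/2\le1/2$. The returned row is $F=(p-\Delta)/(1-\bar\Delta)$, and
$$\sum\frac{(F-p)^2}p=\frac{\sum\Delta^2/p-\bar\Delta^2}{(1-\bar\Delta)^2}\le\theta^2.\qquad\square$$

It remains to pass from words to policies. Errors accumulate only once per purchase, and good policies make few purchases.

**Lemma 4.** *(a) Some deterministic policy with at most $B$ purchases has value at least $V^*-\epsilon/2$.*

*(b) Suppose (4) holds and $|\hat r-r|\le\theta$. For every deterministic policy with at most $B$ purchases, the values in the true and estimated models differ by at most $65t\theta\sqrt{B+1}$.*

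*Proof.* (a) Take a deterministic optimal policy. After any history of positive probability, its expected number of further purchases is at most $1/c$. Otherwise its continuation value would be negative, and never buying again would be better.

By Markov's inequality, it makes $\lceil2/c\rceil$ further purchases with conditional probability at most $1/2$. It thus reaches $B$ purchases with probability at most $2^{-t}\le\epsilon/2$. Ceasing to buy at that point loses at most $1$.

(b) Fix a step $h$. List the states bought before step $h$, followed by $s_h$. This list is generated by at most $B+1$ draws from distributions $\mu P_w$, where $\mu$ and $w$ are determined by the earlier draws.

By (4), each draw has Hellinger affinity $\sum\sqrt{p\hat p}\ge1-128\theta^2$ between the two models. Backward induction over the draws shows that the whole list has affinity at least $(1-128\theta^2)^{B+1}$. Its two laws are therefore within total variation distance $16\theta\sqrt{B+1}$.

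The list determines $(s_h,a_h)$. The same bound applies to the list of all purchased states, which determines the number of purchases. Since $cB\le3t$, the two values differ by at most
$$\theta+(1+cB)\,16\theta\sqrt{B+1}\le65t\theta\sqrt{B+1}.\qquad\square$$

## A.2 Proof of Theorem 2

The states are $0,\dots,k$, and $b_0$ is uniform. State $k$ is an absorbing *goal* with reward $1$. All other rewards are $0$. Each state $x<k$ has a *key* $z_x$, and the keys are independent uniformly random actions.

Put $\beta=1/((m+1)R)$. Independently of everything else, each step has one of two types, with the following effect on a state $x<k$.

- With probability $\beta$, the step is a *push*. The state moves to $x+1$ if the action is $z_x$, and otherwise stays at $x$.
- Otherwise the step is a *wipe* of random depth $J\ge0$, where $\Pr(J\ge i)=R^{-i}$. It clears bits $0,\dots,J$ of $x$, so the new state is $2^{J+1}\lfloor x/2^{J+1}\rfloor$.

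This defines stationary transitions $P^z$. In the reference model $P^0$, pushes do nothing.

An *$i$-wipe* is a wipe of depth at least $i$. The $i$-wipes cut time into *$i$-rounds*. An *$i$-carry* is a move $x\to x+1$ with $2^i\mid x+1$. An *$i$-block* is a set $\{y,\dots,y+2^i-1\}\subseteq\{0,\dots,k-1\}$ with $2^i\mid y$. We use two facts repeatedly.

- A wipe of depth less than $i$ keeps the state in its $i$-block.
- The expected number of $i$-rounds before the first $(i+1)$-wipe is $R$.

*Proof of Theorem 2.* The goal has initial probability $1/(k+1)\le1/32$. Lemmas 6 and 7 verify the remaining hypotheses of Lemma 5 with
$$\kappa=\frac{m(4+\ln R)}R+\Big(\frac{16}A\Big)^k .$$
The bound follows because $\kappa$ is at most twice the larger summand. $\square$

**Lemma 5.** *Consider a random model $P^z$ and a fixed model $P^0$ with a common $b_0$. Suppose they share an absorbing goal of initial probability at most $1/32$, that the reward is its indicator, and that $P^0$ never enters it from another state. Suppose also that $V^*\ge1/4$ for every $z$, and that*
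$$\mathbb E_z\,\mathrm{TV}\big(P^z_w(s,\cdot),P^0_w(s,\cdot)\big)\le\kappa$$
*for every $|w|\le H$ and every state $s$ reachable under $P^0$. Then a learner that is $(1/8,1/2)$-PAC for every $z$ has $N\ge1/(32\kappa)-\lceil1/c\rceil$.*

*Proof.* After training, run one test episode with the output policy, modified to stop buying after $\lceil1/c\rceil-1$ purchases. A return is at most $1$. It is positive only if the goal is reached and fewer than $1/c$ purchases are made. The output has value at least $1/8$ with probability at least $1/2$. So under each $P^z$, the test ends at the goal with probability at least $1/16$. Under $P^0$ this probability is at most $1/32$.

Record the first state, the purchased states and the last state of every episode. There are at most $N+\lceil1/c\rceil$ stretches between consecutive recorded states within episodes. Given the learner's random seed and the past, a fixed word is played in each stretch.

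Couple the runs under $P^z$ and $P^0$ with the same seed and initial states, and couple the endpoints of each stretch maximally. As long as the recorded states agree, so do the reported rewards, because each completed episode either began at the goal or never visited it.

The probability of any disagreement is at most the expected sum, along the $P^0$ run, of the total variation distances of its stretches. The law of that run does not depend on $z$. Averaging over $z$ gives $1/16-1/32\le(N+\lceil1/c\rceil)\kappa$. $\square$

An agent that knows the keys can reach the goal without observing.

**Lemma 6.** *For every $z$, $V^*\ge1/4$.*

*Proof.* We define a word $w_I$ of length $R^i$ for each $i$-block $I$. Put $w_{\{x\}}=z_x$. If $I$ has lower half $I_0$ and upper half $I_1$, put $w_I=(w_{I_0}w_{I_1})^{R/2}$.

Call a window of one step *good* if it is a push. A window of length $R^{i+1}$ consists of $\nu=R/2$ pairs of windows of length $R^i$. Call it good if it contains no $(i+1)$-wipe and both windows of some pair are good.

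In a good window, $w_I$ takes every state at least $\min I$ to a state above $\max I$. This is clear for a single step. For an $(i+1)$-block, the absence of $(i+1)$-wipes prevents the state from dropping below a multiple of $2^{i+1}$. So the good pair starts at a state at least $\min I$. By induction it ends above $\max I$, and the state then stays above $\max I$.

Let $f_i$ be the probability that a window of length $R^i$ is good. We have $f_0=\beta$ and $f_{i+1}\le\nu f_i^2$, so $f_i\le1/R$ for all $i$. A pair contains an $(i+1)$-wipe with probability at most $1/\nu$, and a good pair contains none. Counting only windows with exactly one good pair,
$$f_{i+1}\ge\nu f_i^2\Big(1-\frac1\nu-\frac1{4\nu^2}\Big)^{\nu-1}\ge\frac R8f_i^2 .$$
Here the power equals $1$ for $\nu=1$, and is at least $e^{-1}(1-1/(4\nu))\ge1/4$ for $\nu\ge2$. Iterating gives $f_m\ge(8/R)(8m+8)^{-k}$.

Now repeat $w_{\{0,\dots,k-1\}}$ exactly $R(8m+8)^k/8$ times. This takes at most $H/8$ steps and reaches the goal with probability at least $1-1/e$. Its value exceeds $1/4$. $\square$

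On the other hand, a word chosen without the keys is unlikely to reveal anything.

**Lemma 7.** *For every state $s$ and every $|w|\le H$,*
$$\mathbb E_z\,\mathrm{TV}\big(P^z_w(s,\cdot),P^0_w(s,\cdot)\big)\le\frac{m(4+\ln R)}R+\Big(\frac{16}A\Big)^k.$$

*Proof.* **Step 1: carries are rare.** Let $q_i$ be the supremum, over keys, initial states and infinite words, of the probability of an $i$-carry before the first $i$-wipe. Then $q_0\le\beta$.

Consider the $i$-rounds before the first $(i+1)$-wipe. The first round contains an $(i+1)$-carry with probability at most $q_i$. Every later round starts at a multiple of $2^{i+1}$, so an $(i+1)$-carry in that round requires two $i$-carries. By the strong Markov property,
$$q_{i+1}\le q_i+Rq_i^2 .$$
Since $1/y+1/y^2\le1/(y-1)$ for $y>1$, induction gives $Rq_i\le1/(m+1-i)$. In particular, $q_i\le1/R$ for all $i\le m$.

**Step 2: the goal is rare on average over keys.** Start at the bottom of an $i$-block $I$, and consider the time at which the chain leaves $I$, if it does so before the first $i$-wipe. The law of this time depends only on the keys in $I$. Let $g_i$ be the supremum, over $I$ and infinite words, of the probability of such an exit averaged over the keys.

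An exit from a $0$-block at step $j$ requires $j$ consecutive pushes and a correct key at step $j$. Hence
$$g_0\le\sum_{j\ge1}\frac{\beta^j}A=\frac\beta{(1-\beta)A}.$$

For an $(i+1)$-block, every $i$-round that begins before both the exit and the first $(i+1)$-wipe starts at the bottom of the block. To exit in that round, the chain must cross both halves. The halves have independent keys, so for each fixed starting time this has averaged probability at most $g_i^2$. The starting times of rounds do not depend on the keys. Thus $g_{i+1}\le Rg_i^2$, and
$$g_m\le R^{-1}(Rg_0)^k .$$

Reaching the goal from $s<k$ is an $m$-carry. It occurs in the first $m$-round with probability at most $q_m$. Every later $m$-round before absorption starts at $0$, and the expected number of later rounds is at most $HR^{-m}$. By maximality of $R$, we have $H\le(2R)^{m+1}(8m+8)^k$. The averaged probability of reaching the goal is therefore at most
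$$\frac1R+2k\Big(\frac8{(1-\beta)A}\Big)^k\le\frac1R+\Big(\frac{16}A\Big)^k,\tag{6}$$
where we used $\beta\le1/12$ and $k\ge32$.

**Step 3: partial progress is rarely visible.** Run $P^z$ and $P^0$ from $s<k$ with the same pushes and wipes. Suppose the goal is not reached and the final states differ in bit $i<m$. An $i$-wipe clears this bit in both chains, and only an $i$-carry changes it otherwise. So the last $i$-round contains an $i$-carry.

Let $\mu=(1-\beta)R^{-i}$ be the probability that a step is an $i$-wipe, and let $h_0=\lceil\mu^{-1}\ln R\rceil$. Except with probability $1/R$, the last round begins either at the start of the word or at an $i$-wipe among the last $h_0$ steps. The expected number of such starting times is at most $1+\mu h_0\le2+\ln R$.

By Step 1, each of these rounds contains an $i$-carry with conditional probability at most $1/R$. So bit $i$ contributes at most $(3+\ln R)/R$. Summing over $i<m$ and adding (6) proves the lemma for $s<k$. The case $s=k$ is trivial. $\square$

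## A.3 Proof of Corollary 1

Put $\Lambda=\log H/\log W$, which tends to infinity.

For the upper bound, apply Theorem 1 with $\rho=1/W$ and $m=\lfloor\log_2\Lambda-2\log_2\log_2\Lambda\rfloor$. For large $H$, the base in that theorem is at most $W^4$. Hence
$$N^*=O\big(W^{25\cdot2^m}H^{1/m}\big)=O\big(H^{25/(\log_2\Lambda)^2+1/m}\big)=H^{(1+o(1))/\log_2\Lambda}.$$

For the lower bound, apply Theorem 2 with $A=W$ and $m=\lfloor\log_2\Lambda\rfloor$, so that $\Lambda/2<k\le\Lambda$. For large $H$, we have $k+1\le W$ and $(W/16)^k\ge H^{1/4}$. Since $m\le\log_2W$,
$$(8m+8)^k\le H^{\log(8m+8)/\log W}=H^{o(1)} .$$
Thus $R=H^{(1+o(1))/m}$. Finally, $m(4+\ln R)=O(\log H)=H^{o(1/m)}$, because $m\le\log_2\log_2H$. $\square$

## A.4 Proof of Theorem 3

**Lower bound.** Use states $0,\dots,k$ with $k=S-1$. The initial state is $0$, and state $k$ is an absorbing goal whose indicator is the reward. At state $0$, a special action $a_0$ moves to $1$ with probability $\beta=1/\lfloor H/(2k)\rfloor\le4k/H$. In all other cases the state stays at $0$.

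Each state $0<x<k$ has an independent key $z_x$, uniform on the other $A-1$ actions. The key moves $x$ to $x+1$, and every other action moves it to $0$. The reference model never leaves $0$.

Repeating $a_0z_1\cdots z_{k-1}$ exactly $1/\beta$ times reaches the goal within $H/2$ steps with probability at least $1-1/e$. So $V^*\ge1/4$.

A fixed word ends in an intermediate state only if the chain left $0$ during the last $k$ steps. It ends at the goal only if some departure from $0$ was followed by all the keys. Hence
$$\mathbb E_z\,\mathrm{TV}\le k\beta+H\beta(A-1)^{1-k}\le\frac{4k^2}H+\frac{64k}{H^2}\le\frac{4S^2}H .$$
Lemma 5 gives the claim.

**Upper bound.** Buy every state, for at most $E$ episodes. Replace each reward by a Bernoulli draw with that mean, so that a step has $2S$ possible outcomes. Let $\nu(s,a)$ count the outcomes seen at $(s,a)$, and let $\hat p$ be the empirical model. Ignore the last step of an episode, whose successor is not seen, except as described at the end of the proof.

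The empirical distribution of $\nu$ samples on $2S$ points satisfies $\Pr(\mathrm{KL}(\hat p\|p)>y)\le(\nu+1)^{2S}e^{-\nu y}$ [24]. By a union bound, with probability $1-\delta/2$ every empirical row at every time has KL error at most $L'/\nu(s,a)$, where
$$L'=2S\ln(EH+1)+\ln(4SAEH/\delta).$$

Put $\xi=\epsilon/(48t)$. With the counts frozen at the start of an episode, let $\mathcal X$ be the event
$$\sum_hL'/\nu(s_h,a_h)>\xi^2 ,$$
where $1/0=\infty$. For any history-dependent policy, stop the trajectory just before the outcome at which this sum would exceed $\xi^2$. By the chain rule and Pinsker's inequality, the stopped laws in the two models are within total variation distance $\xi$. So the two probabilities of $\mathcal X$ differ by at most $\xi$, and the full laws are within $\xi+\hat p(\mathcal X)$.

If every policy has $\hat p(\mathcal X)\le2\xi$, stop and plan with at most $B$ purchases. Returns then lie in $[-3t,1]$, so all values are correct to within $12t\xi=\epsilon/4$. Lemma 4(a) shows that the output is $\epsilon$-optimal.

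Otherwise play a policy with $\hat p(\mathcal X)>2\xi$. Then $\mathcal X$ occurs with probability at least $\xi$. Each occurrence increases $\sum_{s,a}\ln(1+\nu(s,a))$ by at least $\ln(1+\xi^2/(2L'))\ge\xi^2/(4L')$. This potential never exceeds $SA\ln(1+EH)$. By the Chernoff bound, the procedure stops within some $E=\tilde O(S^2A/\xi^3)$ episodes, except with probability $\delta/2$.

To include the last step, treat it as using a second copy of each state-action pair, whose only outcome is the reward. This doubles the number of rows and the bound on the potential, and $L'$ already allows for it. Finally, $N\le(H+1)E$. $\square$

## A.5 Proof of Theorem 4

A letter is now a pair $(a,o)$, with matrix $P_{(a,o)}(s,s')=P(o,s'\mid s,a)$. The blank action emits one fixed signal and has matrix $I$. Tables and their products are defined as before. A deterministic decision tree $\sigma$ of depth $2^\ell$ chooses actions from past signals, and a probe now runs such a tree. Replace Definition 1 by
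$$\|X\|=\max_{s,\sigma}\ \sum_{w\text{ consistent with }\sigma}\ \sum_{s'}|X[w,s,s']| .$$
The continuation of a tree after any history is again a tree, so $\|X\circ X'\|\le\|X\|\,\|X'\|$. The table of any model has norm $1$.

Keep $n$, $t$ and $B$, and set
$$K=S^2(AY+1)+2n,\qquad D=K^{2^m-1},\qquad\theta=\min\left\{\frac{H^{-1/m}}{18nD},\ \frac\epsilon{132\,t(B+1)}\right\},\qquad\gamma=\frac\theta{6D}.$$
Take $G_0=0$, let $U_0^j$ contain all level-$0$ tables, and define the later $G_\ell$ and the spaces (1) as before. Each $F_\ell$ will be the table of some model. Then $\|F_\ell\circ Z+Z\circ F_\ell\|\le2\|Z\|$ for every table $Z$. The proof of Lemma 2 therefore applies with $\lambda=2$ and without the balance condition. As long as the earlier levels have error at most $\theta$, it gives $\dim U_\ell^m\le D$ and
$$\operatorname{dist}(T_\ell-G_\ell,U_\ell^m)\le\theta H(3n\theta)^m\le\gamma .$$

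The refinement step changes as follows. The norm is the maximum of the finitely many linear functionals
$$\psi(X)=\sum_{w\text{ consistent with }\sigma}\ \sum_{s'}f(w,s')X[w,s,s'],$$
indexed by $s$, $\sigma$ and sign functions $f$. The determinant argument of Lemma 3 selects at most $D$ of them, $\psi_i$, such that $\|X\|\le\sum_i|\psi_i(X)|$ on $U_\ell^m$. Each $\psi_i(T_\ell)$ is the mean of a $\pm1$ variable produced by one probe.

Estimate these means to accuracy $\gamma$. Let $F_\ell$ be the table of any model that matches the estimates to within $\gamma$ and satisfies $\operatorname{dist}(F_\ell-G_\ell,U_\ell^m)\le\gamma$. The true model qualifies. We can write $T_\ell-F_\ell=X+Z$ with $X\in U_\ell^m$ and $\|Z\|\le2\gamma$. Then $|\psi_i(X)|\le4\gamma$ for each $i$, so
$$\|T_\ell-F_\ell\|\le(4D+2)\gamma\le\theta .$$

Estimate the mean rewards to accuracy $\gamma$ as well. Plan with at most $B$ purchases in the model that defines $F_n$. The proof of Lemma 4(a) is unchanged.

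Between purchases, a deterministic policy runs at most eight consecutive trees of depth $2^n$, padded with blanks. Couple the two models one tree at a time. For each $h$, the joint laws of the observed history and $s_h$ are then within total variation distance $8(B+1)\theta$. Values are correct to within
$$\gamma+(1+cB)\,8(B+1)\theta\le33t(B+1)\theta\le\epsilon/4,$$
so the output is $\epsilon$-optimal.

By Hoeffding's inequality, all estimates are accurate with probability $1-\delta/2$ after $O(nD\gamma^{-2}\ln(nD/\delta))$ probes in total. Converting probes to episodes as in Appendix A.1 gives the stated bound. $\square$
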